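# A Sharp Tail Threshold for Singular Arcs in an Average Optimal Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the expected terminal energy of a harmonic oscillator with random frequency, using a bounded scalar control. The frequency has density proportional to $\prod_j(1+\omega^2/\lambda_j^2)^{-1}$, where $\lambda_j\asymp j^{1/\alpha}$ and $0<\alpha<2$, so its log-density decays like $-|\omega|^\alpha$. For these laws we prove that a singular arc occurs for some horizon if and only if $\alpha<1/2$. Analyticity excludes singular arcs only for $\alpha\ge1$. Below the threshold, the arc is reached through infinitely many switchings and no differentiation of the switching function produces a formula for the control. On horizons that contain the arc, the sample average approximation almost surely fails to converge in $L^1$.

## I. Introduction

An *average*, or *ensemble*, optimal control problem asks for a single control that minimizes $\int g(x(T,\omega),\omega)\,d\mu(\omega)$ over a family of systems $\dot x=f_0(x,\omega)+f_1(x,\omega)u$. The maximum principle of Bettiol and Khalil [5] provides a costate $p$ and a switching function $\Psi=\int p f_1\,d\mu$. A *singular arc* is an interval of positive length on which $\Psi$ vanishes. Aronna, de Lima Monteiro and Sierra [2] showed that on such an arc

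$$
\bar u=-\frac{\int p\,[f_0,[f_0,f_1]]\,d\mu}{\int p\,[f_1,[f_0,f_1]]\,d\mu},\tag{1}
$$

provided the denominator is nonzero. They computed optimal controls by sampling $\mu$.

One would like to go further: to replace (1) by higher-order brackets when the denominator vanishes, and to detect singular arcs from the brackets or from sampled problems. We show that neither extension is possible in general. We use the following problem, called $(P)$:

$$
\min\ J[u]:=\frac12\int_{\mathbb R}|z(T,\omega)|^2\,d\mu(\omega),\qquad
\begin{cases}\dot z(t,\omega)=i\omega z(t,\omega)+u(t),\\ z(0,\omega)=z_0>0,\\ u(t)\in[-1,1].\end{cases}
$$

The state is complex and the control is real. Throughout, the law satisfies the following assumption.

**(A)** There are $\alpha\in(0,2)$ and numbers $\lambda_j$, $j\ge1$, with $\lambda_j/j^{1/\alpha}$ between two positive constants, such that the density of $\mu$ is proportional to

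$$
\rho:=1/W,\qquad W(\omega):=\prod_{j\ge1}\Big(1+\frac{\omega^2}{\lambda_j^2}\Big).
$$

Then $-\log\rho(\omega)\asymp|\omega|^\alpha$ for $|\omega|\ge1$. For example, $\lambda_j=j-\frac12$ gives the hyperbolic secant law.

**Theorem I.1.** *Assume* (A). *For every $T>0$, problem $(P)$ has a unique optimal control $\bar u$. There is $T_*\in(0,\infty]$, depending only on $(\lambda_j)$ and $z_0$, with the following properties.*

1. *If $T<T_*$, then $\Psi$ has finitely many zeros in $[0,T]$, so $\bar u$ is bang-bang with finitely many switchings.*
2. *If $T\ge T_*$, then on $[0,T_*)$ the control is bang-bang and independent of $T$, and its switching times form an infinite sequence increasing to $T_*$. On $[T_*,T]$ one has $\Psi=0$ and $\bar u=0$.*
3. *$T_*<\infty$ if and only if $\alpha<1/2$.*

Thus $\lambda_j=j^{2+\varepsilon}$ gives a singular arc on all long horizons, for every $\varepsilon>0$, whereas $\lambda_j=j^2$ never gives one. The dynamics and the terminal cost are the same in both cases.

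Ensembles of harmonic oscillators are a standard model [13]. Singular arcs of linear ensembles are usually excluded through analyticity of the switching function; see, for instance, [9]. That argument covers $\alpha\ge1$. For $\alpha<1$ the decay of $\rho$ only places $\Psi$ in a Gevrey class that contains compactly supported functions, so the range $1/2\le\alpha<1$ needs a different argument.

Chattering onto arcs of finite order is classical [8], [18]. Berkovitz and Pollard [4] studied a related finite-order variational problem with an $L^1$ term. Irregular optimal controls can also be produced by designing smooth vector fields [17] or, for the heat equation, the target [6]. In $(P)$ the arc has infinite order and only the law varies. We know of no earlier threshold of the kind given in part 3.

Our proofs draw on three classical ideas: Agmon's exponential weights [1], Schoenberg's variation-diminishing theorem [16], and Kolmogorov's comparison with smoothed square waves [12]. Total positivity is applied to related variational problems in [14].

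Section II collects the tools. Section III gives the optimality conditions and proves parts 1 and 2 of the theorem. Sections IV and V prove the two directions of part 3. Section VI draws the consequences for formula (1) and for sampling, and Section VII concludes.

## II. Preliminaries

We write $\partial=d/dt$ and $\hat f(\xi)=\int e^{-i\xi t}f(t)\,dt$. The letters $c,C$ denote positive constants that may change from line to line. Splitting the sum at $j\approx\xi^\alpha$ gives, for $\xi\ge1$,

$$
q(\xi):=\frac{W'(\xi)}{W(\xi)}=\sum_j\frac{2\xi}{\lambda_j^2+\xi^2}\asymp\xi^{\alpha-1},\qquad c\,\xi^\alpha\le\log W(\xi)\le C_0\xi^\alpha .\tag{2}
$$

Let $W_m$ be the product of the first $m$ factors of $W$, and set

$$
A_m=\prod_{j\le m}(1+\partial/\lambda_j),\qquad D_m=A_m^*A_m=W_m(-i\partial).
$$

Define $K$ by $\hat K=\rho$. It is an even Schwartz function, since $\rho$ is even, holomorphic and rapidly decreasing in a strip around $\mathbb R$. It is also the infinite convolution of the probability densities $\frac12\lambda_je^{-\lambda_j|t|}$.

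Let $S(f)\in\{0,1,\dots,\infty\}$ be the number of sign changes of $f$, ignoring zeros and null sets. We use the following case of Schoenberg's theorem [16], [11].

**Variation-diminishing property.** *If $H=K$ or $H=A_mK$, then, for every bounded measurable $f$,*

$$
S(H*f)\le S(f).\tag{3}
$$

We also apply (3) to compactly supported measures that have a bounded density apart from atoms at the ends of the support. Such an atom counts as a short interval of the same sign. This extension follows by spreading the atom outwards and passing to the limit.

Finally, for every $\gamma>1$ there are smooth cutoff functions with values in $[0,1]$ and $|\chi^{(k)}|\le(Ck^\gamma)^k$ for all $k\ge1$ [10, §§1.3–1.4].

## III. Optimality conditions and control characterization

Extend each control by zero outside $[0,T]$ and put

$$
w=z_0\delta_0+u\,dt,\qquad \phi=K*w .
$$

**Lemma III.1.** *Problem $(P)$ has a unique optimal control, and its value is positive. An admissible control is optimal if and only if*

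$$
u\phi=-|\phi|\quad\text{a.e. on }[0,T].\tag{4}
$$

*The switching function is $\Psi=-\phi/K(0)$.*

*Proof.* We have $z(T,\omega)=e^{i\omega T}\hat w(\omega)$ and $d\mu=\rho\,d\omega/(2\pi K(0))$. Hence $J=\frac12\int|\hat w|^2d\mu$ is weak\* continuous on the admissible set. It is strictly convex and positive, because $\rho>0$ and $w\ne0$. Its gradient is $\phi/K(0)$, so (4) is the first-order condition, which is sufficient by convexity. The costate is $p=-e^{i\omega t}\hat w(\omega)$, and $\Psi=\int\operatorname{Re}p\,d\mu$. ∎

Call a point *flat* if $\phi$ and all its derivatives vanish there. By Rolle's theorem, every accumulation point of zeros of $\phi$ is flat.

**Lemma III.2.** *There is $T_*\in(0,\infty]$ for which parts 1 and 2 of Theorem I.1 hold. If $T\ge T_*$, the optimal $\phi$ vanishes on all of $[T_*,\infty)$.*

*Proof.* Suppose that the optimal $\phi$ has a flat point $a\in[0,T]$. The functions $K_m=D_mK$ are centered probability densities whose variances tend to zero, and $K_m(0)\to\infty$ by monotone convergence of their Fourier transforms. Since $D_m\phi(0)\ge z_0K_m(0)-1$, we have $a>0$.

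The truncation $\phi_a=\phi\mathbf 1_{(-\infty,a]}$ is a Schwartz function, and

$$
D_m\phi_a=\mathbf 1_{(-\infty,a]}\,(K_m*w).
$$

Take Fourier transforms and let $m\to\infty$. This gives $W\hat\phi_a=\widehat{w|_{[0,a]}}$, that is, $\phi_a=K*(w|_{[0,a]})$. By Lemma III.1, $\bar u\mathbf 1_{[0,a]}$ is the optimal control for *every* horizon at least $a$.

If no horizon has a flat point, set $T_*=\infty$. Otherwise, take a horizon that has one and let $T_*$ be its first flat point in $[0,T]$. A horizon shorter than $T_*$ cannot have a flat point $a$, since the solution for horizon $T_*$ would then vanish on $[a,\infty)$. This proves part 1. It also proves part 2, except that the switchings might still be finite in number.

Let $f\ne0$ be a Schwartz function vanishing on $[T_*,\infty)$, and let $\lambda>0$. Then $e^{\lambda t}f$ tends to zero at both ends, so Rolle's theorem gives $S((1+\partial/\lambda)f)\ge S(f)+1$. Starting from $f=\phi$ and using (3), we obtain

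$$
m\le S(A_m\phi)=S((A_mK)*w)\le S(w)\quad\text{for every }m .
$$

Hence there are infinitely many switchings. ∎

## IV. Existence of a singular arc

**Theorem IV.1.** *If* (A) *holds with $\alpha<1/2$, then $T_*<\infty$.*

*Proof.* Put $\beta=1/\alpha>2$. We solve a dual problem of finite order $m\ge2$ and bound the support of its solution from the right, uniformly in $m$. Constants in this proof depend only on $(\lambda_j)$ and $z_0$.

For $T>0$, let $v$ minimize

$$
\frac12\|A_mv\|_2^2-z_0v(0)+\int_0^T|v|\,dt
\quad\text{over}\quad
\mathcal H=\{v\in H^m(\mathbb R):v=0\text{ on }[T,\infty)\}.
$$

The minimizer exists by convexity and coercivity. Since $\|v\|_{H^2}\le C\|A_mv\|_2$, comparison with zero gives

$$
\|A_mv\|_2+\|v\|_{W^{1,\infty}}\le C .
$$

The subdifferential sum rule gives an admissible control $u$ such that $uv=-|v|$ a.e. on $[0,T]$ and

$$
\langle A_mv,A_m\zeta\rangle=z_0\zeta(0)+\int_0^Tu\zeta\,dt\qquad(\zeta\in\mathcal H).\tag{5}
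$$

*Step 1: the symbol on a shifted line.* We claim that there are $c_0,C_1>0$ such that, for $N\ge1$ and $\kappa=c_0N^{\beta-1}$,

$$
\operatorname{Re}W_m(\xi+i\kappa)\ge-e^{C_1N}\qquad(\xi\in\mathbb R),\tag{6}
$$

and that for $N=1$ the left side is nonnegative.

If $2\kappa^2\le\lambda_j^2+\xi^2$ for all $j$, the argument of the $j$th factor is at most $4\kappa|\xi|/(\lambda_j^2+\xi^2)$ in absolute value. These bounds sum to at most $2\kappa q(|\xi|)$. By (2), $q$ is bounded, and $q(\xi)\le CN^{1-\beta}$ for $\xi\ge N^\beta$. For small $c_0$, the total argument is therefore at most $\pi/2$ in absolute value whenever $N=1$ or $|\xi|\ge N^\beta$. For $|\xi|\le N^\beta$, use $|W_m(\xi+i\kappa)|\le W(2N^\beta)\le e^{C_1N}$.

*Step 2: the cost of a cutoff.* For smooth $f$, Leibniz's rule gives

$$
A_m(fv)=\sum_{E\subset\{1,\dots,m\}}f^{(|E|)}\prod_{j\in E}\lambda_j^{-1}\prod_{j\le m,\ j\notin E}(1+\partial/\lambda_j)\,v .
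$$

By Plancherel's theorem, the last product applied to $v$ has $L^2$ norm at most $\|A_mv\|_2$. For $x\ge1$,

$$
\sum_{|E|=k}\prod_{j\in E}\lambda_j^{-1}\le x^{-k}\prod_j(1+x/\lambda_j)\le x^{-k}e^{Cx^\alpha}.
$$

Taking $x=k^\beta$ bounds this sum by $(Ck^{-\beta})^k$ for $k\ge1$.

Let $r=N^{2-\beta}$ and $s\ge r$. Choose a cutoff $\chi$ equal to $0$ on $(-\infty,s-r]$ and to $1$ on $[s,\infty)$, with $|\chi^{(k)}|\le(Ck^2/r)^k$. Put $\eta=\chi^2e^{2\kappa(t-s)}$.

If $f$ is $\chi$, $\chi e^{2\kappa(t-s)}$ or $\eta$, then $|f^{(k)}|\le(C\kappa+Ck^2/r)^k$ on $[s-r,s]$. Hence

$$
\|A_m(fv)\|_{L^2(s-r,s)}\le C+\sum_{k\ge1}C^k\Big[(N/k)^\beta+(N/k)^{\beta-2}\Big]^k\le e^{CN}.\tag{7}
$$

The last inequality uses $\beta>2$ and $(x/k)^k\le e^x$.

*Step 3: decay.* Let $\psi=\chi v$ and $\psi_\kappa=e^{\kappa(t-s)}\psi$. Both have compact support. By (6),

$$
\langle A_m\psi,A_m(e^{2\kappa(t-s)}\psi)\rangle
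=\frac1{2\pi}\int\operatorname{Re}W_m(\xi+i\kappa)\,|\hat\psi_\kappa|^2\,d\xi
\ge-e^{C_1N}\int\eta v^2 .
$$

On the other hand, (5) gives $\langle A_mv,A_m(\eta v)\rangle=-\int\eta|v|$. The integrands of these two inner products agree outside $[s-r,s]$. Therefore (7) yields

$$
\int\eta|v|\le e^{C_1N}\int\eta v^2+e^{CN},
$$

where the first term on the right can be omitted if $N=1$.

Suppose that $N=1$, or that $|v|\le\frac12e^{-C_1N}$ on $[s-r,\infty)$. Then $\int\eta|v|\le2e^{CN}$, and for $t\ge s$,

$$
v(t)^2\le2\|v'\|_\infty\int_t^\infty|v|\le e^{CN-2\kappa(t-s)}.\tag{8}
$$

Let $\tau(N)$ be the least $\tau\ge0$ such that $|v|\le\frac12e^{-C_1N}$ on $[\tau,\infty)$. Taking $N=s=1$ in (8) gives $\tau(1)\le C$. Taking $s=\tau(N)+r$ gives

$$
\tau(2N)\le\tau(N)+r+CN/\kappa\le\tau(N)+CN^{2-\beta}.
$$

Since $\beta>2$, these increments are summable over $N=1,2,4,\dots$. Thus $v=0$ on $[T_0,\infty)$, where $T_0$ is independent of $m$ and $T$.

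*Step 4: passage to the limit.* Fix $T=T_0+1$, and write $v_m,u_m,w_m$ for the objects of order $m$. By (5), $D_mv_m=w_m$ on $(-\infty,T)$. Hence $u_m=0$ on $(T_0,T)$, and the identity holds on all of $\mathbb R$. So $\hat v_m=\hat w_m/W_m$.

Along a subsequence, $u_m$ converges weak\* to an admissible control $u$. Dominated convergence of the Fourier transforms gives $v_m\to\phi=K*w$ uniformly. It follows that $\int_0^Tu\phi=-\int_0^T|\phi|$, which is equivalent to (4). Thus $u$ is optimal and $\phi=0$ on $[T_0,T]$. By Lemma III.2, $T_*<\infty$. ∎

## V. Absence of singular arcs

Convolution with $K$ cannot create sign changes, but it can move them. For $1/2\le\alpha<1$, the next lemma constructs a modulated square wave for which arbitrarily many sign changes move into a short interval. We will show that this is incompatible with (4) near a flat point.

**Lemma V.1.** *Assume* (A) *with $1/2\le\alpha<1$, and let $M>0$. There is $h_0\in(0,1]$ such that, whenever $0<\ell\le h\le h_0$ and $\varepsilon>0$, one can find:*

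- *a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-h,h]$ and to $0$ outside $(-h-\ell,h+\ell)$;*
- *a real polynomial $\Theta$ with $\Theta'>0$ on $[-2h,2h]$;*
- *a function $\Phi\in C^1([-h,h])$.*

*For every $\theta\in\mathbb R$, these and the function $\sigma_\theta=\chi\operatorname{sgn}\sin(\Theta+\theta)$ satisfy:*

1. *$\|K*\sigma_\theta\|_\infty<\varepsilon$;*
2. *$\operatorname{sgn}(K*\sigma_\theta)=\operatorname{sgn}\sin(\Phi+\theta)$ on $[-h,h]$;*
3. *$\Phi'\ge\Theta'+M/h$ on $[-h,h]$.*

*Proof.* Define $\delta$ by $24\delta=\min\{1/20,e^{-4C_0}\}$, with $C_0$ from (2). For a large frequency $X$, set

$$
Q=q(X),\qquad b=\frac{2M}{h},\qquad \Theta(t)=Xt-\frac{bt^3}{3Q^2}.
$$

For complex $t$ with $|t|\le3h$,

$$
|\Theta'(t)-X|\le18Mh/Q^2\le CMh\,X^{2-2\alpha}\le\delta X,\tag{9}
$$

provided $h\le h_0:=\min\{1,\delta/(CM)\}$. This is the only place where $\alpha\ge1/2$ is used.

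Fix $\gamma\in(1,1/\alpha)$ and choose $\chi$ with $|\chi^{(k)}|\le(C_\chi k^\gamma)^k$. We now let $X\to\infty$ with all other data fixed. Constants below are independent of $X$, $t$, $\theta$ and the index $n$.

By (9), $1/\Theta'$ has size and total variation $O(1/X)$ on $[-2h,2h]$. Hence $\operatorname{sgn}\sin(\Theta+\theta)$ has a primitive of size $O(1/X)$ there. Integration by parts proves assertion 1.

*Step 1: replacing $K$ by a differential operator.* For odd $n\ge1$, let

$$
Y=nX,\qquad R=\lceil Y^\alpha\rceil,\qquad F_n=\chi e^{in\Theta}=e^{iYt}G_n .
$$

Let $P_n$ be the Taylor polynomial of $\rho$ at $Y$ of degree $R-1$. On the disc $|\zeta-Y|\le Y/4$ we have $\operatorname{Re}\zeta^2\ge Y^2/2$, so $|\rho(\zeta)|\le\rho(Y/\sqrt2)\le1$. The $r$th Taylor coefficient is therefore at most $\rho(Y/\sqrt2)(4/Y)^r$ in modulus. Consequently,

$$
|\rho(\zeta)-P_n(\zeta)|\le3\big(8|\zeta-Y|/Y\big)^R
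\quad\text{if }|\zeta-Y|\le Y/8\text{ or }\zeta\in\mathbb R.\tag{10}
$$

In the disc, this follows by summing the tail of the series. For other real $\zeta$, bound $\rho$ and $P_n$ separately.

Apply Cauchy's estimate to $e^{in(\Theta-Xt)}$ on discs of radius $k/(\delta Y)$ centered in $[-2h,2h]$. For $k\le R+2$ and large $X$, this radius is at most $h$, so (9) bounds the $k$th derivative by $(e\delta Y)^k$. Since $R^\gamma=o(Y)$, Leibniz's rule gives

$$
|G_n^{(k)}|\le(3\delta Y)^k\qquad(0\le k\le R+2).
$$

By Fourier inversion, (10) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\|K*F_n-P_n(-i\partial)F_n\|_{C^1}
&\le CY(8/Y)^R\|G_n^{(R)}\|_{H^2}\\
&\le CY^3(24\delta)^R\le C\rho(X)e^{-cY^\alpha}.
\end{aligned}\tag{11}
$$

The same bounds give $\|P_n(-i\partial)F_n\|_{C^1}\le CY\rho(Y/\sqrt2)\sum_r(12\delta)^r$. If $n\ge3$, then

$$
\log\frac{\rho(X)}{\rho(Y/\sqrt2)}\ge\int_{Y/3}^{Y/\sqrt2}q\ge cY^\alpha .
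$$

Thus the higher harmonics are negligible:

$$
\|K*F_n\|_{C^1}\le C\rho(X)e^{-c(nX)^\alpha}\qquad(n\ge3).\tag{12}
$$

*Step 2: the first harmonic.* Take $n=1$. For complex $t$ with $|t|\le2h$, put $\zeta=\Theta'(t)$ and $\nu(t)=q(\zeta)/Q$.

The series in (2) shows that $|q|\le3Q$ within distance $X/4$ of $X$. Hence $|q'|\le24Q/X$ within distance $X/8$. In particular, $|\nu-1|\le24\delta$, and so $|\nu^2-1|\le1/8$. Cauchy's estimate then gives

$$
\tfrac34\le(t\nu^2)'\le\tfrac54\quad\text{on }[-h,h].\tag{13}
$$

Introduce

$$
U(x)=\frac{P_1(\zeta+x/Q)}{\rho(\zeta)}=\sum_rU_rx^r,\qquad
V(y)=e^{-ibty^2-ibQy^3/3}=\sum_rV_ry^r .
$$

Since $e^{i\Theta(t+s)}=e^{i\Theta(t)}e^{i\zeta s}V(s/Q)$, we have the exact identity

$$
P_1(-i\partial)e^{i\Theta}=\rho(\Theta')\,e^{i\Theta}B,\qquad B(t)=\sum_{r<R}(-i)^r\,r!\,U_rV_r .
$$

Now $|\rho(\zeta)|\ge\rho(2X)\ge e^{-2C_0X^\alpha}$. By (10) and the bounds on $q$ and $q'$, uniformly for $|x|\le\delta QX$,

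$$
U(x)=\exp\!\big(-\nu x+O(|x|^2/(QX))\big)+o(1),\qquad |U(x)|\le2e^{3|x|}.
$$

By (2), $\delta QX\ge c_1R$ for some $c_1>0$. Cauchy's estimate on $|x|=c_1r$ gives $r!|U_r|\le2C^r$ for $r<R$. Moreover, $r!U_r-(-\nu)^r\to0$ for each fixed $r$.

Since $Q\to0$, the functions $V$ are uniformly bounded on every disc, so $|V_r|\le C_\varrho\varrho^{-r}$ for every $\varrho>0$. We may therefore pass to the limit term by term:

$$
B(t)=V(i\nu)+o(1)=e^{ibt\nu(t)^2}+o(1),
$$

uniformly for $|t|\le2h$. Both $B$ and $\nu$ are holomorphic, so the last error also tends to zero in $C^1([-h,h])$. On this interval $\nu$ is real. By (13), for large $X$ we can write $B=|B|e^{i\vartheta}$, with $|B|\to1$ in $C^1$ and

$$
2b/3\le\vartheta'\le2b .
$$

*Step 3: the sign.* The Fourier series of the square wave converges in $L^2$, so

$$
K*\sigma_\theta=\frac4\pi\sum_{n\ \mathrm{odd}}\frac1n\operatorname{Im}\big(e^{in\theta}K*F_n\big).
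$$

On $[-h,h]$ we have $\chi=1$ and $\rho(\Theta')\ge\rho(X)$, and the logarithmic derivative of $\rho(\Theta')$ is $O(X)$. By (11), (12) and Step 2,

$$
K*\sigma_\theta=\frac4\pi\rho(\Theta')|B|\,\big(\sin(\Theta+\vartheta+\theta)+\mathcal E(t,\theta)\big),
$$

where $\|\mathcal E\|_{C^1([-h,h]\times\mathbb R)}\le Ce^{-cX^\alpha}$ and $\mathcal E(t,\theta+\pi)=-\mathcal E(t,\theta)$.

For each $t$, the last factor thus has exactly two zeros in $\theta$ modulo $2\pi$. They are simple and differ by $\pi$. Denote the zero close to $-\Theta-\vartheta$ by $-\Phi(t)$. Then assertion 2 holds. The implicit function theorem gives

$$
\Phi'=\Theta'+\vartheta'+O(Xe^{-cX^\alpha})\ge\Theta'+b/2
$$

for large $X$, which is assertion 3. ∎

**Theorem V.2.** *If* (A) *holds with $\alpha\ge1/2$, then $T_*=\infty$.*

*Proof.* If $\alpha\ge1$, then $\rho$ decays exponentially. Hence $\phi$ is a nonzero real-analytic function and has no flat point.

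Let $1/2\le\alpha<1$ and suppose that $T_*<\infty$. Take the optimal $w$ and $\phi$ for $T=T_*$, with switching times $t_1<t_2<\cdots\uparrow T_*$, and put $t_0=0$.

*Step 1: reflection.* Take $h_0$ from Lemma V.1 with $M=8\pi$. Choose $L\ge1$ such that $h:=2(T_*-t_L)\le h_0$, and let $\ell=\min\{h,t_L-t_{L-1}\}$. In each of the first $L$ bang arcs, pick a point where $\phi\ne0$. Let $\varepsilon$ be the least value of $|\phi|$ at these points. The lemma now provides $\sigma_\theta$, $\Theta$ and $\Phi$.

Translate $w$ and $\phi$ so that $t_L$ becomes $-h$ and $T_*$ becomes $-h/2$. Let $\tilde w$ be the sum of $w$ and its reflection about $0$. Then

$$
K*\tilde w(t)=\phi(t)+\phi(-t).
$$

The two terms have disjoint supports, because $\phi=0$ on $[-h/2,\infty)$. Thus $K*\tilde w$ has, in the weak sense, the sign opposite to $\tilde w$ on every bang arc of either copy.

Divide the line into five parts:

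- the gap $I_0=(-h/2,h/2)$, where $\tilde w=K*\tilde w=0$;
- the two windows $h/2<|t|<h$, whose bang arcs form a family $\mathcal I$;
- the two outer half-lines $|t|>h$.

We will show that $d_\theta=\tilde w-\sigma_\theta$ violates (3) for some $\theta$.

*Step 2: an averaged count.* Let $\Lambda\in C^1([-h,h])$ satisfy $\Lambda'>0$, and put $s_\theta=\operatorname{sgn}\sin(\Lambda+\theta)$. Let $n_\Lambda^\pm(\theta)$ be the sum, over the gap and the two windows, of the numbers of sign changes of $\tilde w\pm s_\theta$. Define

$$
\mathcal N(\Lambda)=\frac{|\Lambda(I_0)|}{\pi}+\sum_{I\in\mathcal I}\min\Big\{1,\frac{|\Lambda(I)|}{\pi}\Big\}<\infty,
$$

where $|\cdot|$ denotes length. Writing $\langle\cdot\rangle$ for the mean over $\theta\in[0,2\pi)$, we claim that

$$
\mathcal N(\Lambda)-1\le\langle n_\Lambda^\pm\rangle\le\mathcal N(\Lambda).\tag{14}
$$

The gap contributes exactly $|\Lambda(I_0)|/\pi$ to the mean.

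Consider one window. Discard the countably many $\theta$ for which a zero of $s_\theta$ is an endpoint of an arc or of the window. Cut the window at the switching times and at the zeros of $s_\theta$. The pieces form a sequence starting at the outer end, and $\tilde ws_\theta$ alternates in sign along it. Hence $\tilde w+s_\theta$ is nonzero on every other piece and $\tilde w-s_\theta$ on the remaining ones. Where they are nonzero, both have the sign of $\tilde w$.

Every piece except the first separates two consecutive nonzero pieces of one of these two functions. It produces a sign change precisely when exactly one of its endpoints is a switching time. An arc containing a zero of $s_\theta$ has two pieces with this endpoint property, and other arcs have none. So if $k(\theta)$ arcs contain a zero, the two functions together have $2k(\theta)$ or $2k(\theta)-1$ sign changes.

Replacing $\theta$ by $\theta+\pi$ exchanges the two functions. Each therefore has a mean number of sign changes in $[\langle k\rangle-\frac12,\langle k\rangle]$. An arc $I$ contains a zero for a proportion $\min\{1,|\Lambda(I)|/\pi\}$ of the phases. Adding the two windows proves (14).

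*Step 3: comparison.* On an outer half-line, $\tilde w$ consists of one atom and $L$ bang arcs. There $\sigma_\theta$ is supported in the innermost arc and satisfies $|\sigma_\theta|\le1$, so subtracting it reverses no sign. Joining the five parts adds at most four sign changes. Hence

$$
S(d_\theta)\le2L+4+n_\Theta^-(\theta).
$$

By the choice of $\varepsilon$, the function $K*d_\theta$ has at least $L-1$ sign changes on each outer half-line. In the gap and the windows, take $\Lambda=\Phi$. Wherever $\tilde w+s_\theta\ne0$, Step 1 and assertion 2 of the lemma show that $K*d_\theta$ has strictly the opposite sign. Hence

$$
S(K*d_\theta)\ge2L-2+n_\Phi^+(\theta).
$$

By (3), $n_\Phi^+\le n_\Theta^-+6$. Averaging and using (14), we get

$$
\mathcal N(\Phi)-\mathcal N(\Theta)\le7 .
$$

However, assertion 3 of the lemma gives $|\Phi(I)|\ge|\Theta(I)|$ for every $I\in\mathcal I$, and $|\Phi(I_0)|\ge|\Theta(I_0)|+8\pi$. Thus $\mathcal N(\Phi)-\mathcal N(\Theta)\ge8$, a contradiction. ∎

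This completes the proof of Theorem I.1.

## VI. Consequences for the feedback formula and the numerical scheme

### A. The feedback formula

Hypotheses (H0)–(H1) of [2] require bounds that are uniform in $\omega$, and the drift $i\omega z$ does not satisfy them. A change of variables removes this difficulty.

**Theorem VI.1.** *Under* (A), *problem $(P)$ has a reformulation in $\mathbb R^3$ that satisfies* (H0)–(H1), *with all state derivatives of the data bounded uniformly in $\omega$. Its cost functional and switching function are positive multiples of $J$ and $\Psi$. Every Lie bracket containing $f_1$ at least twice vanishes identically.*

*In particular, for $\alpha<1/2$ and $T>T_*$, formula* (1) *reads $0/0$ on the singular arc, and no number of differentiations of $\Psi$ produces a term in $u$.*

*Proof.* Take the state $x=(x_1,y)\in\mathbb R\times\mathbb C$ with $x(0)=0$, the probability law $\tilde\mu$ with density proportional to $\rho^{1/2}$, and

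$$
f_0=(1,0),\qquad f_1=\big(0,\rho(\omega)^{1/4}e^{-i\omega x_1}\big),\qquad g=\tfrac12\big|y+z_0\rho(\omega)^{1/4}\big|^2 .
$$

All trajectories satisfy $|y|\le T$. We may therefore multiply $g$ by a smooth compactly supported function of $y$ that equals $1$ for $|y|\le T+1$.

Since $\rho^{1/4}$ and its derivative decay faster than any power, all state derivatives of the data are uniformly bounded. On bounded sets of states they are also uniformly Lipschitz in $\omega$. This gives (H0)–(H1).

The identity $y(T)+z_0\rho^{1/4}=\rho^{1/4}\hat w$ shows that the cost is a positive multiple of $J$. The same factor multiplies the switching function, which is minus the gradient of the cost.

The fields $\operatorname{ad}_{f_0}^kf_1=\partial_{x_1}^kf_1$ depend on the state only through $x_1$ and have no $x_1$-component, so they commute. This proves the claim about brackets. It also shows that the $k$th derivative of the switching function is $\int p\operatorname{ad}_{f_0}^kf_1\,d\tilde\mu$ for every $k$. ∎

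### B. Sample average approximation

Let $\omega_1,\omega_2,\dots$ be independent with law $\mu$, and let $u_k$ be any admissible minimizer of

$$
J_k[u]=\frac1{2k}\sum_{j=1}^k|z(T,\omega_j)|^2 .
$$

Consistency of such schemes is studied in [15]. For problems with a Tikhonov term, uniform convergence of the sampled controls is proved in [3]. For $(P)$ we obtain the exact limiting error.

**Theorem VI.2.** *Assume* (A). *Almost surely, $u_k$ is bang-bang with finitely many switchings for all large $k$, and*

$$
\lim_{k\to\infty}\|u_k-\bar u\|_{L^1(0,T)}=\max\{T-T_*,0\}.
$$

*Hence the scheme converges in $L^1$ for every horizon if and only if $\alpha\ge1/2$. The same holds when the reformulation of Theorem VI.1 is sampled.*

*Proof.* As $u$ ranges over the admissible controls, the functions $\omega\mapsto|\hat w(\omega)|^2$ are uniformly bounded and uniformly Lipschitz. Empirical measures converge almost surely in the bounded Lipschitz metric [7, Theorems 11.3.3 and 11.4.1]. Hence $J_k\to J$ uniformly. By Lemma III.1, $u_k\to\bar u$ weak\*, and $J_k[u_k]\to J[\bar u]>0$.

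The gradient of $J_k$ at $u_k$ is the analytic function

$$
\phi_k(t)=\frac1k\sum_{j=1}^k\operatorname{Re}\big(e^{i\omega_jt}\hat w_k(\omega_j)\big).
$$

Since $\int\phi_k\,dw_k=2J_k[u_k]>0$ for large $k$, it has finitely many zeros in $[0,T]$. Optimality gives $u_k=-\operatorname{sgn}\phi_k$.

On $[0,\min\{T,T_*\}]$ we have $|\bar u|=1$, so $\int|u_k-\bar u|=\int\bar u(\bar u-u_k)\to0$ there. If $T>T_*$, then $|u_k-\bar u|=1$ a.e. on $[T_*,T]$.

For the reformulation, insert the bounded Lipschitz weight $\rho(\omega)^{1/2}$ and replace $\mu$ by $\tilde\mu$ throughout. ∎

## VII. Conclusions

For the laws in (A), problem $(P)$ has a singular arc on long horizons exactly when $\alpha<1/2$. This example limits what can be proved under the hypotheses of [2]. Higher-order brackets cannot remove the nonvanishing condition in (1), and sampled controls can miss a singular arc that occupies all but a bounded part of the horizon.

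The proofs use the product form of the density, both for the finite-order approximations and for the variation-diminishing property. We do not claim the threshold for every law with the same tail exponent. Under (A), the condition $\alpha<1/2$ is equivalent to

$$
\int_{\mathbb R}\frac{(\log\rho(\omega))^2}{1+\omega^2}\,d\omega<\infty .
$$

Whether this integral decides the existence of singular arcs for a wider class of laws is left open.
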